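# On Teams and Probability in Strongly Monotonic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine all inclusions between team and probabilistic criteria for strongly monotonic learning of indexed families. From texts, probability $1/2$ is worth exactly two deterministic learners, while no smaller probability can be replaced by a finite team unless the team can decide the halting problem. From informants, probability $p$ is always worth exactly $\lfloor 1/p\rfloor$ learners.

*Key words:* Inductive Inference, Monotonicity, Probabilistic Learning, Team Learning.

## 1 Introduction

Suppose that a learner is shown examples of an unknown language one after another, and guesses the language after each example. Following Gold [Gol67], it is successful if its guesses settle on a correct one. The examples may form a text, which lists the members of the language, or an informant, which also lists the non-members. Section 2 makes these notions precise.

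The classes to be learned in this paper are indexed families [Ang80], and the learners are strongly monotonic [Jan91]: whatever they have once conjectured to be in the language, they never withdraw. The hypothesis space may be chosen freely, that is, it is class comprising [ZL95].

Jain [Jai09] constructed two indexed families which mark limits of monotonic and conservative learning. The first has a strongly monotonic learner from informants, but none that is also iterative. The second can be learned from texts with two mind changes, but not conservatively. Both obstacles disappear if the learner may toss one coin. Indeed, each family splits into two parts, and each part has a learner from texts which is at once strongly monotonic, iterative and conservative. This raises the question of how much a strongly monotonic learner gains from chance, and whether the gain can always be obtained from a finite team of deterministic learners.

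For function learning, Pitt [Pit89] showed that success with probability $p$ is equivalent to success of one member of a team of size $\lfloor 1/p\rfloor$ (see also [Smi82,PS88]). The situation is more involved for finite learning and for arbitrary classes of r.e. languages [JS96,Amb01]. The closest earlier work is that of Meyer [Mey97] on indexed families. For class comprising hypothesis spaces she proved that probabilistic and team learning are equivalent, with discrete hierarchies, both for unconstrained and for conservative learning. For strongly monotonic learning she obtained a threshold above which chance does not help. She also found much richer hierarchies when the hypothesis space is restricted, and in [Mey01] she compared probabilistic learners with oracle learners. To our knowledge, the class comprising strongly monotonic hierarchy had not been determined. We show the following for learning from texts.

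- Probability $p>1/2$ is worth one learner, and probability $1/2$ is worth two. For $p<1/2$ no finite team suffices, and distinct probabilities $p\le 1/2$ give distinct criteria.
- For $p<1/2$, a finite team with oracle $A$ suffices iff $A$ computes the halting problem.
- Inclusions between teams correspond exactly to multiple colourings of Kneser graphs. For $b\ge 2a$, replacing "$a$ out of $b$ learners" by "one out of $d$" is possible iff $d\ge b-2a+2$.

For informants, in contrast, Pitt's equivalence holds. Thus a team in which 400 of 1000 members succeed can be replaced by 2 learners from informants, but may require 202 from texts.

The negative results for texts all come from one construction, which represents an arbitrary recursive graph by an indexed family. Each of these families has a single conservative learner, so the separations are caused by monotonicity alone. The construction iterates a device used in [Ang80,Jai09], namely cutting off an infinite language when a computation halts.

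## 2 Preliminaries

For recursion theory we follow [Rog67]. $N$ is the set of natural numbers, and $\langle\cdot,\cdot\rangle$ is a computable pairing function. $K=\{k:\varphi_k(k)\downarrow\}$ is the halting problem. A *hypothesis space* is a sequence $H_0,H_1,\dots$ of subsets of $N$. It is *decidable* (respectively, r.e. in $A$) if $\{\langle i,x\rangle: x\in H_i\}$ is. An *indexed family* is the set of languages occurring in a decidable hypothesis space.

A *text* for $L$ is an infinite sequence over $L\cup\{\#\}$ in which every element of $L$ occurs. An *informant* for $L$ is an infinite sequence whose range is $(L\times\{1\})\cup((N-L)\times\{0\})$. Both are called *presentations* of $L$. $T[n]$ is the initial segment of $T$ of length $n$, and $\mathrm{content}(\sigma)$ is the set of positive examples in $\sigma$. We write $\Lambda$ for the empty sequence, $\diamond$ for concatenation, and $\preceq$ for the prefix relation.

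A *learner* is a partial recursive mapping from initial segments to indices or the symbol ?. A learner from texts is *conservative* if it abandons an index only when the data are not contained in the corresponding language.

**Definition 1** [Gol67,Jan91] A learner $\mathbf M$ *succeeds* on a presentation $T$ of $L$ iff it is defined on every $T[n]$, its conjectures converge to an index for $L$, and each conjectured language contains all earlier ones.

In particular, a learner that succeeds conjectures only subsets of $L$.

A *probabilistic learner* $\mathbf P$ has a fair die with some number $b$ of sides. For a sequence of rolls $\omega\in\{1,\dots,b\}^N$, read at most one per step, $\mathbf P^\omega$ is the resulting learner. We write $\mu$ for the uniform measure and $\overline E$ for the complement of an event $E$. An event is *clopen* if it depends on finitely many rolls. We regard a team of $b$ learners as the probabilistic learner that selects a member by its first roll.

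**Definition 2** [Pit89,Smi82,Mey97] Let $0<p\le1$ and $1\le a\le b$.

(a) $\mathbf P$ *learns $\mathcal L$ with probability $p$* iff, for every text $T$ for a language in $\mathcal L$, $\mu\{\omega:\mathbf P^\omega\text{ succeeds on }T\}\ge p$.

(b) An *$[a,b]$-team for $\mathcal L$* consists of $b$ learners such that, on every text for a language in $\mathcal L$, at least $a$ of them succeed.

(c) $\mathbf{Prob}(p)$ and $\mathbf{Team}[a,b]$ are the collections of indexed families that can be learned in these senses, using some decidable hypothesis space. $\mathbf{Team}^A[a,b]$ allows the learners the oracle $A$. $\mathbf{InfProb}(p)$ and $\mathbf{InfTeam}[a,b]$ are the versions for informants.

Clearly $\mathbf{Team}[a,b]\subseteq\mathbf{Prob}(a/b)$.

Graphs are nonempty, undirected and without loops. A graph is *recursive* if its vertex set and its adjacency relation $\sim$ are recursive.

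**Definition 3** A *$(c,d)$-colouring* of a graph assigns a $c$-element subset of $\{1,\dots,d\}$ to each vertex, so that adjacent vertices receive disjoint sets. The *Kneser graph* $KG(b,a)$ has the $a$-element subsets of $\{1,\dots,b\}$ as vertices, two of them being adjacent iff they are disjoint. For a finite graph $G$, the *fractional chromatic number* $\chi_f(G)$ is $1/q$, where $q$ is the largest number such that some random independent set contains each vertex with probability at least $q$.

We use three published results.

(F1) For $b\ge2a$, $KG(b,a)$ has a $(1,d)$-colouring iff $d\ge b-2a+2$ [Lov78].

(F2) For $b\ge 2a$, $\chi_f(KG(b,a))=b/a$ [SU97, Chapter 3].

(F3) Suppose that a partial order with no antichain of size $k+1$ is presented one element at a time, each element being maximal when it arrives. Then an algorithm can assign each element, on arrival, to one of $k(k+1)/2$ chains [Fel97].

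The next lemma allows us to describe a learner by its *proposals*.

**Lemma 4** *Suppose that an algorithm assigns to every $\sigma$ a set $C(\sigma)$ from a decidable hypothesis space. Then some learner, using a decidable hypothesis space, succeeds on every presentation $T$ of any $L$ such that $C(T[n])\subseteq L$ for all $n$ and $C(T[n])=L$ for some $n$.*

PROOF. The learner uses finite unions from the given space and starts with $\emptyset$. On $T[n]$ it keeps its index if its conjecture contains $\mathrm{content}(T[n])$. Otherwise it conjectures $\bigcup_{m\le n}C(T[m])$. The conjectures form an increasing chain of subsets of $L$. A conjecture other than $L$ is eventually replaced, every sufficiently late replacement yields $L$, and $L$ is never replaced. ■

Our simulations share the following notation. Let $\mathbf P$ be a probabilistic learner with a decidable hypothesis space, and let $T$ be a presentation of $L$. Let $C_n^\omega$ be the union of the languages conjectured by $\mathbf P^\omega$ on $T[0],\dots,T[n]$, counting only computations that halt within $n$ steps. Put
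$$V_n(x)=\{\omega:x\in C_n^\omega\}.$$
This clopen event can be computed from $T[n]$ and $x$, and it increases with $n$. Let $Y$ be the event that $\mathbf P^\omega$ succeeds on $T$, and let $Y_n=\{\omega\in Y:C_n^\omega=L\}$. The events $Y_n$ increase to $Y$, and
$$x\notin L\ \Rightarrow\ V_n(x)\subseteq\overline Y,\qquad\qquad x\in L\ \Rightarrow\ Y_n\subseteq V_n(x).\tag{1}$$

## 3 Results

We begin by showing that colouring any recursive graph is a learning problem.

**Theorem 5** *For every recursive graph $G$ there is an indexed family $\mathcal L_G=\bigcup_{v\in G}\mathcal L_v$ such that*

*(a) a conservative learner identifies $\mathcal L_G$ in the limit from texts, using a decidable hypothesis space;*

*(b) there is a learner with a fixed decidable hypothesis space which, given any independent set $I$ of $G$ as oracle, succeeds on all texts for languages in $\bigcup_{v\in I}\mathcal L_v$;*

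*(c) if $K\not\le_T A$, and an $A$-recursive probabilistic learner $\mathbf P$ learns $\mathcal L_G$ with probability $q$ using any hypothesis space r.e. in $A$, then every finite subgraph $G'$ of $G$ has $\chi_f(G')\le1/q$. If $\mathbf P$ is a $[c,d]$-team for $\mathcal L_G$, then $G'$ has a $(c,d)$-colouring.*

PROOF. A *node* is a finite sequence of pairs $(v,k)$ with $v\in G$ and $k\in N$. We identify nodes with their codes. If $\beta\ne\Lambda$ has last entry $(v,k)$, let $\ell(\beta)=v$, and let $t(\beta)\le\infty$ be the running time of $\varphi_k(k)$. Define
$$X_\beta=\{\langle\beta,n\rangle:n\in N\},\qquad U_\alpha=\bigcup_{\Lambda\ne\beta\preceq\alpha}X_\beta,\qquad J_\beta=\{\langle\gamma,n\rangle\in U_\beta:n\le t(\beta)\}.$$
These sets are uniformly decidable. We call $n$ the *height* of $\langle\gamma,n\rangle$.

Let $\mathcal L_v$ consist of the languages $L=U_\alpha\cup F$, where $\ell(\alpha)=v$, $F$ is finite, and every node $\beta\not\preceq\alpha$ with $F\cap X_\beta\ne\emptyset$ satisfies both of the following conditions:

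(i) $t(\beta)<\infty$ and $F\cap X_\beta\subseteq J_\beta$;

(ii) $J_\beta\subseteq L$ or $\ell(\beta)\sim v$.

The admissible pairs $(\alpha,F)$ form a nonempty r.e. set, so $\mathcal L_G$ is an indexed family.

*Part (a).* Consider a text for $L=U_\alpha\cup F$, and let $D$ be the content of its first $s$ entries. Call $\beta$ *active* if $D$ meets $X_\beta$ and either $t(\beta)>s$ or $D\cap X_\beta\not\subseteq J_\beta$. Let $m$ be the least value $t(\beta)>s$ among active nodes, with $m=\infty$ if there is none. The *candidate* consists of $D$ and the elements of height at most $m$ in the sets $U_\beta$ with $\beta$ active. Candidates are uniformly decidable.

If $m<\infty$, the candidate is finite. If $m=\infty$, every active node is a prefix of $\alpha$ by (i), so the candidate is contained in $L$. Since $L$ is infinite, every wrong candidate omits an element of $L$. As $L$ meets only finitely many sets $X_\beta$, for large $s$ we have $m=\infty$, $F\subseteq D$, and $\alpha$ is active. The candidate is then $L$. So the learner may start with $\emptyset$ and adopt the current candidate whenever the data contradict its conjecture.

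*Part (b).* On data with content $D$, propose
$$D\ \cup\ \bigcup\{J_\beta:\ell(\beta)\in I,\ D\cap X_\beta\ne\emptyset\}\ \cup\ \bigcup\{U_\beta:D\cap X_\beta\not\subseteq J_\beta\}.$$
Suppose $D\subseteq L=U_\alpha\cup F$ and $\ell(\alpha)\in I$. Prefixes of $\alpha$ contribute only subsets of $U_\alpha$. Other nodes contribute nothing to the last union, by (i). They contribute only subsets of $L$ to the middle union, by (ii) and the independence of $I$. Hence the proposal is contained in $L$.

It equals $L$ once $D$ contains $F$ together with $\langle\alpha,0\rangle$ (if $t(\alpha)=\infty$) or $\langle\alpha,t(\alpha)+1\rangle$ (otherwise). The learner of Lemma 4 now does what is required.

*Part (c).* A *position* is a triple $\pi=(\alpha,\Gamma,\sigma)$, where $\alpha$ is a node, $\Gamma$ is a finite set of nonempty nodes with finite $t$-values, $\sigma$ is an initial segment of a text, and:

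(P1) no member of $\Gamma$ is a prefix of $\alpha$, and every prefix of a member of $\Gamma$ is in $\Gamma$ or is a prefix of $\alpha$;

(P2) $t(\gamma)\le t(\beta)$ whenever $\beta,\gamma\in\Gamma$ and $\beta\preceq\gamma$;

(P3) $\mathrm{content}(\sigma)\subseteq U_\alpha\cup\bigcup_{\gamma\in\Gamma}J_\gamma$.

The positions form an r.e. set, which contains $(\Lambda,\emptyset,\Lambda)$. An *extension* of $\pi$ is a position $(\alpha,\Gamma',\tau)$ with the same first component, with $\Gamma\subseteq\Gamma'$ and $\sigma\preceq\tau$.

Let $R_v(\pi)$ be the set of all $x\notin\mathrm{content}(\sigma)$ such that, for some $\beta\in\Gamma$ with $\ell(\beta)=v$,
$$x\in X_\beta\cap J_\beta\quad\text{and}\quad x\notin J_\gamma\ \text{ for all }\gamma\in\Gamma-\{\beta\}.$$
This finite set can be computed from $\pi$ and $v$. Let $E(\sigma,x)$ be the event that $\mathbf P^\omega$, on some prefix of $\sigma$, conjectures a language containing $x$. Put
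$$E_v(\pi)=\bigcup_{x\in R_v(\pi)}E(\sigma,x).$$
Intuitively, these runs are committed to an element that a language belonging to a neighbour of $v$ can still omit.

From now on, $u$ and $v$ range over $G'$. Let $f(\pi)=\sum_u\mu(E_u(\pi))$. Let $f^*(\pi)$ be the supremum of $f$ over the extensions of $\pi$, and let $z=\inf_\pi f^*(\pi)$. Fix $\varepsilon>0$. Choose a position $\pi_0$ and a rational $\theta$ with
$$f^*(\pi_0)\le\theta<z+\varepsilon.$$
For a tuple $B=(B_u)$ of clopen events, call $(\pi,B)$ *bounded* if
$$\sum_u\mu(E_u(\rho)\cup B_u)\le\theta\quad\text{for every extension $\rho$ of $\pi$.}$$

**Claim.** *Let $(\pi,B)$ be bounded and let $v\in G'$. There are a position $\pi^+$ and a clopen event $S$ such that $\mu(S)>q-\varepsilon$, $S\cap E_u(\pi)=\emptyset$ for all $u\sim v$, and $(\pi^+,B^+)$ is bounded. Here $B^+$ results from $B$ by replacing $B_v$ with $B_v\cup S$.*

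To prove the claim, write $\pi=(\alpha,\Gamma,\sigma)$ and $\beta_k=\alpha\diamond(v,k)$. We consider only those $k$ with $\beta_k\notin\Gamma$, which excludes finitely many. For these, $(\beta_k,\Gamma,\sigma)$ is a position. Call $n$ a *witness for $k$* if this position has an extension $\rho=(\beta_k,\Gamma',\tau)$ such that $n$ exceeds all $t(\gamma)$ with $\gamma\in\Gamma'$, $n$ exceeds all heights occurring in $\tau$, and
$$\mu\big(E_v(\rho)\cup B_v\cup E(\tau,\langle\beta_k,n\rangle)\big)+\sum_{u\ne v}\mu(E_u(\rho)\cup B_u)>\theta.\tag{2}$$
The events in (2) are effectively open relative to $A$. Hence the relation "$n$ is a witness for $k$" is r.e. in $A$.

We show that if $k\in K$ and $n$ is a witness for $k$, then $t(\beta_k)<n$. Suppose instead that $n\le t(\beta_k)<\infty$, and put $\rho'=(\alpha,\Gamma'\cup\{\beta_k\},\tau)$. Condition (P1) for $\rho'$ follows from (P1) for $\rho$. Conditions (P2) and (P3) follow from those for $\rho$ and the lower bounds on $n$. So $\rho'$ is an extension of $\pi$.

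No member of $\Gamma'$ is a prefix of $\beta_k$, so $J_{\beta_k}$ is disjoint from every $R_u(\rho)$. Thus $R_u(\rho)\subseteq R_u(\rho')$ for all $u$. The bounds on $n$ also give $\langle\beta_k,n\rangle\in R_v(\rho')$. Now (2) contradicts the boundedness of $(\pi,B)$.

If every $k$ under consideration had a witness, then $A$ would decide $K$: find a witness $n$ and run $\varphi_k(k)$ for $n$ steps. So we can fix a $k$ without a witness. Put $\beta=\beta_k$ and
$$R=\bigcup_{u\sim v}R_u(\pi),\qquad F=\Big(\bigcup_{\gamma\in\Gamma}J_\gamma\Big)-R,\qquad L=U_\beta\cup F.$$
Then $L\cap R=\emptyset$ and $\mathrm{content}(\sigma)\subseteq L$. We check that $L\in\mathcal L_v$. If $\gamma\not\preceq\beta$ and $F$ meets $X_\gamma$, then $\gamma\in\Gamma$ by (P1), and (i) holds by (P2). If moreover $\ell(\gamma)\not\sim v$, then $J_\gamma\cap R=\emptyset$ by the definition of the sets $R_u(\pi)$, which gives (ii).

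Let $T$ be a text for $L$ extending $\sigma$. For $m\ge|\sigma|$, let $O_m$ be the event that $\mathbf P^\omega$ is defined on $T[0],\dots,T[m]$, conjectures only subsets of $L$ there, and conjectures $L$ on $T[m]$. This event is open. Every successful $\omega$ lies in almost all $O_m$. Hence, for some $m$, there is a clopen $S\subseteq O_m$ with $\mu(S)>q-\varepsilon$. Since $L\cap R=\emptyset$, the event $S$ is disjoint from $E_u(\pi)$ for all $u\sim v$.

Let $\pi^+=(\beta,\Gamma,T[m])$. For every extension $\rho=(\beta,\Gamma',\tau)$ of $\pi^+$ and every $n$, we have $S\subseteq E(\tau,\langle\beta,n\rangle)$. As $k$ has no witness, (2) fails for large $n$. So $(\pi^+,B^+)$ is bounded, and the claim is proved.

We apply the claim repeatedly, starting with $\pi_0$ and all $B_u=\emptyset$. Given a bounded pair $(\pi,B)$, choose an extension $\rho$ of $\pi$ with $f(\rho)>z-\varepsilon$. Then $(\rho,B)$ is bounded, and
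$$\sum_u\mu(B_u-E_u(\rho))\le\theta-f(\rho)<2\varepsilon.\tag{3}$$
Put
$$Z_v=E_v(\rho)-\bigcup_{u\sim v}E_u(\rho).$$
If $\mu(Z_v)<q-4\varepsilon$ for some $v$, apply the claim to $(\rho,B)$ and $v$. The resulting $S$ satisfies $S\cap E_v(\rho)\subseteq Z_v$, so $\mu(S-E_v(\rho))>3\varepsilon$. By (3), $\mu(S-B_v)>\varepsilon$. We thus obtain a bounded pair in which $\sum_u\mu(B_u)$ has grown by more than $\varepsilon$.

This can happen only finitely often. We therefore arrive at events $Z_v$ that all have measure at least $q-4\varepsilon$. Adjacent vertices have disjoint events, so $\{v:\omega\in Z_v\}$ is a random independent set. As $\varepsilon$ was arbitrary, $\chi_f(G')\le1/q$.

For a $[c,d]$-team, take $q=c/d$ and $\varepsilon<1/(4d)$. Each $Z_v$ is then a set of team members, and it has at least $c$ elements. This yields a $(c,d)$-colouring. ■

The following settles the inclusion problem for teams.

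**Theorem 6** *$\mathbf{Team}[a,b]\subseteq\mathbf{Team}[c,d]$ iff $KG(b,a)$ has a $(c,d)$-colouring. In particular, for $b\ge2a$, $\mathbf{Team}[a,b]\subseteq\mathbf{Team}[1,d]$ iff $d\ge b-2a+2$.*

PROOF. Let $G=KG(b,a)$. Applying Theorem 5(b) to the independent sets $\{v:j\in v\}$, for $1\le j\le b$, gives $\mathcal L_G\in\mathbf{Team}[a,b]$. If the inclusion holds, Theorem 5(c) with $A=\emptyset$ gives the colouring.

Conversely, let $h$ be a $(c,d)$-colouring of $G$, and let an $[a,b]$-team be given. Each $V_n(x)$ is a set of members of this team. The $j$-th new learner proposes on $T[n]$ the set
$$\{x: v\subseteq V_n(x)\text{ for some }v\in G\text{ with }j\in h(v)\}.$$
Let $w$ be a set of $a$ members that succeed on $T$, and let $j\in h(w)$. Every $v$ with $j\in h(v)$ meets $w$. By (1), all proposals of learner $j$ are subsets of $L$, and they equal $L$ once $w\subseteq Y_n$. By Lemma 4, the $c$ learners in $h(w)$ succeed. The last assertion follows from (F1). ■

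Thus inclusion between teams is decidable. For $b\ge 2a$, Stahl [Sta76] conjectured that the least $d$ for which $KG(b,a)$ has a $(c,d)$-colouring is $\lceil c/a\rceil(b-2a)+2c$; see [HX24]. By Theorem 6, his conjecture is equivalent to the same formula for the least $d$ with $\mathbf{Team}[a,b]\subseteq\mathbf{Team}[c,d]$.

We turn to probabilistic learners. Part (a) below is the usual majority argument, for which we claim no novelty (see [Mey97]). Part (b) needs a way of breaking ties that the learners can adjust as they go.

**Theorem 7** *(a) $\mathbf{Prob}(p)=\mathbf{Team}[1,1]$ for $p>1/2$.*

*(b) $\mathbf{Prob}(1/2)=\mathbf{Team}[1,2]$.*

PROOF. Only the inclusions from left to right need proof. Let $\mathrm{Maj}_n=\{x:\mu(V_n(x))>1/2\}$. By (1), $\mathrm{Maj}_n\subseteq L$ whenever $\mu(Y)\ge1/2$. If $\mu(Y)>1/2$, then $\mathrm{Maj}_n=L$ for large $n$. This gives (a).

For (b), write $\mathrm{dist}(E,E')$ for the measure of the symmetric difference of $E$ and $E'$. The two learners carry out the same construction. Stage $s$ reads $T[s]$, and its searches are limited to numbers at most $s$.

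List the sets $C_m^\omega$ in order of increasing $m$, with one entry for each sequence of $m$ rolls. The *reference* at stage $s$ is the first entry with $m\le s$ that contains $\mathrm{content}(T[s])$, if there is one. Since $L$ occurs in the list, the reference stabilizes on an entry containing $L$.

The construction issues *tickets*. A ticket has a clopen *centre* $E$, a rational *radius* $r>0$, a *colour* 1 or 2, and a decidable *set*. It is *standing* until it is cancelled. Write $E^*=E$ for colour 1 and $E^*=\overline E$ for colour 2. We maintain, for any two standing tickets, not necessarily distinct,
$$\mathrm{dist}\big(E_1^*,\overline{E_2^*}\big)-2r_1-2r_2>0.\tag{4}$$
The *gap* is the least value of the left side of (4), or 1 if no ticket is standing.

The construction runs in rounds. A round begins at a stage $n$ at which there is a reference $Q$ and no round is in progress. It proceeds as follows.

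1. Let $r$ be one fifth of the gap. Call $x\in Q$ *doubtful* if $\mu(V_n(x))\le1/2$.
2. Wait until a doubtful number $y$ is found, and put $E=V_n(y)$. Call a doubtful $x$ *bad* if $\mu(V_n(x))<1/2-r$ or $\mathrm{dist}(V_n(x),E)>r$. Issue a ticket with centre $E$, radius $r$, a colour preserving (4), and the set
$$\{x\in Q:\text{no number}\le x\text{ is bad}\}.$$
3. Wait until a bad number is found and the set of the ticket, now known to be finite, is contained in the data. Then cancel the ticket and end the round.

A round also ends if the reference changes. Its ticket, if one has been issued, then stands forever. At stage $s$, learner $j$ proposes the union of $\mathrm{Maj}_s$ and the sets of all tickets of colour $j$ issued so far. These proposals are uniformly decidable.

A suitable colour always exists in step 2. The new ticket satisfies (4) with itself because $4r<1$. If both colours failed, there would be standing tickets with $\mathrm{dist}(E,E_1^*)\le2r+2r_1$ and $\mathrm{dist}(E,\overline{E_2^*})\le2r+2r_2$. By the triangle inequality the gap would be at most $4r$, whereas it is $5r$.

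Call a ticket *harmful* if its set contains some $x\notin L$. Such a ticket is never cancelled. For this $x$ we have $V_n(x)\subseteq\overline Y$ and $\mu(\overline Y)\le1/2$, so $x$ is doubtful. It is not bad, so $\mathrm{dist}(V_n(x),\overline Y)\le r$, and hence
$$\mathrm{dist}(E,\overline Y)\le2r.\tag{5}$$
By (4) and (5), harmful tickets cannot have different colours. So one of the learners proposes only subsets of $L$. If $\mathrm{Maj}_m=L$ for some $m$, this learner succeeds by Lemma 4.

Assume therefore that for every $m$ there is an $x_m\in L$ with $\mu(V_m(x_m))\le1/2$. By (1), $\mu(Y)=1/2$. Let $\delta_m=\mu(Y-Y_m)$, which tends to 0. Again by (1), every $x\in L$ with $\mu(V_m(x))\le1/2$ satisfies
$$\mu(V_m(x))\ge1/2-\delta_m\quad\text{and}\quad\mathrm{dist}(V_m(x),Y)\le2\delta_m.\tag{6}$$

The final reference equals $L$. Otherwise it is a proper superset $C_l^\omega$ of $L$. The sequences sharing the first $l$ rolls of $\omega$ then form an event of positive measure, disjoint from $Y$ and contained in $V_m(x_m)$ for all $m\ge l$. This contradicts (6).

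Rounds begun after the reference has stabilized can end only by cancellation. They therefore all begin with the same standing tickets and have the same radius $r$. By (6), such a round has no bad number if it begins at a stage $n$ with $4\delta_n\le r$. Hence some round never ends.

Let this last round begin at stage $n$ and have radius $r$. Its reference is $L$ and $x_n$ is doubtful, so it issues a ticket, with centre $E$ say. There is no bad number, since otherwise the ticket would be cancelled. So the set of the ticket is $L$.

For $m\ge n$ we have $V_n(x_m)\subseteq V_m(x_m)$, so $x_m$ is doubtful in this round. As it is not bad, both $\mathrm{dist}(E,V_n(x_m))$ and $\mathrm{dist}(V_n(x_m),V_m(x_m))$ are at most $r$. Letting $m\to\infty$ in (6) gives $\mathrm{dist}(E,Y)\le2r$.

By (5), a harmful ticket with centre $E'$ and radius $r'$ now satisfies $\mathrm{dist}(E,\overline{E'})\le2r+2r'$. By (4), it must have the other colour. So the learner that receives the last ticket proposes only subsets of $L$, and eventually proposes $L$. It succeeds by Lemma 4. ■

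Immediately below $1/2$, simulation by teams breaks down. The next theorem also identifies exactly the oracles that restore it.

**Theorem 8** *Let $0<p<1/2$ and $k=\lfloor1/p\rfloor$.*

*(a) There is a family in $\mathbf{Prob}(p)$ which has no $A$-recursive $[1,d]$-team, for any $d$, any $A$ with $K\not\le_TA$, and any hypothesis space r.e. in $A$.*

*(b) $\mathbf{Prob}(p)\subseteq\mathbf{Team}^K[1,k(k+1)/2]$.*

PROOF. (a) Choose $a,b$ with $p\le a/b<1/2$. Let $G$ be the recursive graph whose vertices are the clopen subsets of $\{1,\dots,b\}^N$ of measure $a/b$, with disjointness as adjacency. For each $\omega$, the set $I_\omega=\{v:\omega\in v\}$ is independent, and each question about it can be answered from finitely many rolls. The learner of Theorem 5(b), run with oracle $I_\omega$, succeeds on texts for languages in $\mathcal L_v$ whenever $\omega\in v$. So $\mathcal L_G\in\mathbf{Prob}(p)$.

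The vertices depending only on the first $n+1$ rolls form a copy of $KG(b^{n+1},ab^n)$. By Theorem 5(c) and (F1), a team as in the statement would need $d\ge b^n(b-2a)+2$ for every $n$, which is impossible.

(b) The oracle $K$ decides equality and inclusion between the sets $C_n^\omega$. At stage $n$, *announce* each language $Q$, not announced before, for which the event $\{\omega:C_n^\omega=Q\}$ has measure greater than $1/(k+1)$. Fix an index for $Q$ when it is announced. As $p>1/(k+1)$, the language $L$ is eventually announced.

Put $Q<Q'$ if $Q$ is announced before $Q'$ and $Q\subseteq Q'$. Each language is maximal in this order when it arrives. Among any $k+1$ announced languages, two have intersecting events. These two were announced at different stages, and the earlier is contained in the later because $C_n^\omega$ increases with $n$. So (F3) distributes the announced languages over $k(k+1)/2$ chains.

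Learner $j$ conjectures the first language of chain $j$ that contains the data. If there is none, it repeats its previous output, initially ?. The learner whose chain receives $L$ moves upwards along that chain and never passes $L$. The finitely many predecessors of $L$ in the chain are proper subsets of $L$, and so they are eventually refuted. Hence this learner succeeds. ■

Together with Theorem 6, the following gives all inclusions between the criteria $\mathbf{Team}[a,b]$ and $\mathbf{Prob}(p)$.

**Corollary 9** *(a) $\mathbf{Team}[a,b]\subseteq\mathbf{Prob}(q)$ iff $a/b\ge q$ or $a/b>1/2$.*

*(b) $\mathbf{Prob}(p)\subseteq\mathbf{Prob}(q)$ iff $p\ge q$ or $p>1/2$.*

*(c) $\mathbf{Prob}(p)\subseteq\mathbf{Team}[c,d]$ iff either $p>1/2$, or $p=1/2$ and $d\ge2c$.*

PROOF. The inclusions in (a) and (b) are immediate or follow from Theorem 7(a). If $a/b\le1/2$ and $a/b<q$, then $\mathcal L_{KG(b,a)}\in\mathbf{Team}[a,b]-\mathbf{Prob}(q)$ by Theorem 5 and (F2). If $p\le1/2$ and $p<q$, we can choose such $a,b$ with $a/b\ge p$. This proves (a) and (b).

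In (c), the case $p>1/2$ follows from Theorem 7(a), and the case $p<1/2$ from Theorem 8(a). The case $p=1/2$ follows from Theorems 7(b) and 6, since $KG(2,1)$ is a single edge. ■

The picture for informants is quite different. Here every wrongly conjectured element is eventually refuted by the data, and a counting argument in the manner of [Pit89] applies.

**Theorem 10** *$\mathbf{InfProb}(p)=\mathbf{InfTeam}[1,\lfloor1/p\rfloor]$ and $\mathbf{InfTeam}[a,b]=\mathbf{InfTeam}[1,\lfloor b/a\rfloor]$. The collections $\mathbf{InfTeam}[1,k]$ increase strictly with $k$.*

PROOF. Let $k=\lfloor1/p\rfloor$, so that $1/(k+1)<p\le1/k$. Clearly $\mathbf{InfTeam}[1,k]\subseteq\mathbf{InfProb}(p)$.

For the converse, let $T$ be an informant for $L$ on which $\mu(Y)\ge p$. Let $D_n$ be the union of the events $V_n(x)$ for which $(x,0)$ occurs in $T[n]$. These clopen events increase with $n$ and are disjoint from $Y$. So the numbers $j_n=\lfloor(k+1)\mu(D_n)\rfloor$ are nondecreasing and lie in $\{0,\dots,k-1\}$. On $T[n]$, learner $j_n$ proposes
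$$\{x:\mu(V_n(x)-D_n)>1/(k+1)\},$$
and the other learners propose $\emptyset$.

Let $j=\lim_n j_n$. If learner $j$ proposed some $x\notin L$ on $T[n]$, then $D_m\supseteq D_n\cup V_n(x)$ for large $m$, which would give $j_m>j$. For large $n$ we have $\mu(Y_n)>1/(k+1)$, and then learner $j$ proposes $L$ by (1). It succeeds by Lemma 4.

Taking $p=a/b$ gives one inclusion of the second equality. For the other, take $a$ copies of each of the $\lfloor b/a\rfloor$ learners and fill up the team arbitrarily.

Finally, consider $\{N-D:\mathrm{card}(D)\le k\}$. A team of $k+1$ learners suffices: learner $i$, for $0\le i\le k$, waits for $i$ distinct negative examples and conjectures their complement forever. Against any successful team, present $N$ until some member conjectures it. Then remove from the target a number not yet labelled, and continue until some member conjectures the new target without having conjectured any earlier one. Such a member exists, since a member that conjectured an earlier target cannot succeed. After $k$ removals we have found $k+1$ distinct members. ■
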